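# THE AUGMENTED LAGRANGIAN METHOD APPLIED TO THE SWITCHING REFORMULATION OF EITHER-OR CONSTRAINTS: SPURIOUS LIMITS, AN EIGENVECTOR CRITERION, AND PERIOD TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slack variables turn an either-or-constrained program (EOCP) into a program with switching constraints, whose local minimizers need not be stationary for the EOCP. We study how the safeguarded augmented Lagrangian method (ALM) behaves on this reformulation. Suppose first that the switching multipliers start nonnegative and that the subproblems are solved to exact local minimality. Then feasible accumulation points satisfying a Mangasarian–Fromovitz condition are weakly stationary for the EOCP itself. However, with inactive safeguards, such a run can converge to a regular solution only if a certain Hessian has an eigenvector whose switching components are all nonnegative. This condition already fails for a strongly convex quadratic objective with three affine either-or constraints. Suppose next that the subproblems are minimized globally to accuracy $o(1/\rho)$, where $\rho$ is the penalty parameter, and that the safeguards are wide enough. If the solution is unique, has independent active gradients and has no biactive pair, then the original variables converge. Yet the switching multiplier of every strongly active either-or constraint alternates between two limits, and one of its slacks diverges along every second iteration.

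2020 *Mathematics Subject Classification.* 90C26; 90C30.

*Key words and phrases.* either-or-constrained program; switching constraints; augmented Lagrangian method; slack variables.

## 1. Introduction

We study the either-or-constrained program (EOCP)

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & g(x)\le 0,\ h(x)=0,\\ & a_t(x)\le 0\ \vee\ b_t(x)\le 0,\quad t=1,\dots,l,\end{array}\tag{1}$$

whose data are continuously differentiable on $\mathbb R^n$. Take slacks $y,z\in\mathbb R^l$ and put $G:=a(x)-y$ and $H:=b(x)-z$. Then (1) becomes the mathematical program with switching constraints (MPSC)

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & g(x)\le 0,\ h(x)=0,\ y\le 0,\ z\le 0,\\ & G_tH_t=0,\quad t=1,\dots,l.\end{array}\tag{2}$$

This reformulation has two peculiarities. If $a_t(x)=0$, then $z_t$ may move along a ray, so solutions of (2) are not isolated. If in addition $b_t(x)<0$ and $H_t\neq0$, then (2) locally enforces $a_t\le0$, which (1) does not require. Mehlitz [13, 14] showed that the reformulation creates additional local minimizers and stationary points. We call a point of (2) *spurious* if its $x$-part is not weakly stationary for (1).

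Guo, Li and Yang [10] applied the safeguarded augmented Lagrangian method (ALM) of [1] to MPSCs; see [3, 11] for the corresponding theory for complementarity constraints. They proved stationarity of feasible accumulation points and transferred it from (2) to (1) by [10, Lemma 3.6]. That lemma overlooks the spurious points, and both it and [10, Corollary 1] fail as stated (Example 4.1). No stronger necessary optimality condition for (2) can repair this, because spurious points can be local minimizers of (2). The local theory in [4, 8] does not apply either, since it requires isolated solutions. There are ALMs that avoid (2) by projecting onto the disjunctive set [6]. Our question concerns the standard method: *what does it do with the slacks?*

We give three answers.

- If the switching multipliers start nonnegative and the iterates are exact local minimizers, then spurious limits do not occur at feasible points where a Mangasarian–Fromovitz condition holds (Theorem 3.4). Neither requirement on the run can be dropped.
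- With inactive safeguards, such a run can converge to a regular solution only if an eigenvector sign condition holds (Theorem 3.5). For large penalty parameters and outside degenerate cases, we obtain an exact criterion. In a random family of quadratic problems in $\mathbb R^n$, the condition fails with probability at least $1-n2^{1-n}$.
- Under accurate global minimization and wide safeguards, the switching multipliers of strongly active constraints are asymptotically periodic with period two. Here the solution is assumed to be unique, with independent active gradients and no biactive pair (Theorem 3.6).

Section 2 collects the definitions. Section 3 contains the three theorems, and Section 4 works out examples.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $s_+:=\max\{s,0\}$, $\circ$ for the componentwise product, and $F'$ for the Jacobian of $F$. Inequalities between vectors are componentwise. For a feasible point $x^*$ of (1), let

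$$\mathcal I_g^*:=\{i: g_i(x^*)=0\},\quad I_{0+}^*:=\{t: a_t(x^*)=0<b_t(x^*)\},\quad I_{00}^*:=\{t: a_t(x^*)=b_t(x^*)=0\}.$$

Interchanging $a_t$ and $b_t$ where necessary, we always assume that no index has $a_t(x^*)>0=b_t(x^*)$. Every index outside $I_{0+}^*\cup I_{00}^*$ is then *inactive*, meaning that $\min\{a_t(x^*),b_t(x^*)\}<0$. The next two definitions come from [13, 14].

**Definition 2.1.** A feasible point $x^*$ is *W-stationary* for (1) if

$$\nabla f(x^*)+\sum_{i\in\mathcal I_g^*}\lambda_{g,i}\nabla g_i(x^*)+h'(x^*)^\top\lambda_h+\sum_{t\in I_{0+}^*\cup I_{00}^*}\lambda_{a,t}\nabla a_t(x^*)+\sum_{t\in I_{00}^*}\lambda_{b,t}\nabla b_t(x^*)=0\tag{3}$$

for some $\lambda_h$ and some $\lambda_g,\lambda_a,\lambda_b\ge0$. It is *S-stationary* if one can take $\lambda_{a,t}=\lambda_{b,t}=0$ on $I_{00}^*$.

**Definition 2.2.** *EOCP-MFCQ* holds at $x^*$ if (3), with $\nabla f(x^*)$ deleted and the same sign conditions, has only the zero solution.

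For $T\subseteq\{1,\dots,l\}$ consider the ordinary program

$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\ h(x)=0,\ a_t(x)\le0\ (t\in T),\tag{4}$$

denoted by NLP$(T)$. S-stationarity is the KKT condition of NLP$(I_{0+}^*)$. If $(\lambda_g,\lambda_h,\lambda_a)$ is a multiplier of (4) at $x^*$ and $b_t(x^*)\ne0$ on $T$, we put

$$\kappa_t:=\lambda_{a,t}/b_t(x^*)\quad(t\in T),\qquad \kappa_t:=\lambda_{a,t}:=0\quad(t\notin T).$$

**Definition 2.3.** Let $T\neq\emptyset$. A feasible point $x^*$ is *regular for $T$* if

- $a_t(x^*)=0\ne b_t(x^*)$ for $t\in T$, and all other indices are inactive;
- the data are $C^3$ near $x^*$;
- $x^*$ is a KKT point of NLP$(T)$ satisfying the linear independence constraint qualification (LICQ), strict complementarity and the second-order sufficient condition.

If also $b_t(x^*)>0$ on $T$, we call $x^*$ a *regular solution*. In that case it is a strict local minimizer of (1).

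## 3. Augmented Lagrangian method

Write $w=(x,y,z)$ and $C(w):=(g(x),h(x),y,z,G\circ H)$. Multipliers are partitioned accordingly as $\mu=(\mu_g,\mu_h,\mu_y,\mu_z,\mu_o)$. The blocks $g,y,z$ form the *inequality components*, and $\Pi$ replaces these components by their positive parts. The augmented Lagrangian of (2) is

$$L_\rho(w,\mu):=f(x)+\frac1{2\rho}\|\Pi(\mu+\rho C(w))\|^2 .$$

The following is the method of [10] with the usual projection safeguard.

**Algorithm 3.1.** Let $\mathcal B$ be a product of compact intervals, with left endpoint $0$ for the inequality components. Fix $\bar\mu^0\in\mathcal B$, $\rho_0>0$, $\theta\in(0,1)$ and $\sigma>1$. For $k=0,1,\dots$ do the following.

*Step 1.* Compute $w^{k+1}$ from the subproblem $\min_w L_{\rho_k}(w,\bar\mu^k)$.

*Step 2.* Put $\mu^{k+1}:=\Pi(\bar\mu^k+\rho_kC(w^{k+1}))$, and let $\bar\mu^{k+1}$ be its projection onto $\mathcal B$. Let $\beta^{k+1}$ be the largest of the numbers $|C_i(w^{k+1})|$ for equality components and $|\min\{\mu_i^{k+1},-C_i(w^{k+1})\}|$ for inequality components.

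*Step 3.* Put $\rho_{k+1}:=\rho_k$ if $k=0$ or $\beta^{k+1}\le\theta\beta^k$, and $\rho_{k+1}:=\sigma\rho_k$ otherwise.

A run is *stationary* if each $w^{k+1}$ is a stationary point of its subproblem, as required in [10]. A stationary run is *slack-minimal* if, for all large $k$, the pair $(y^{k+1},z^{k+1})$ locally minimizes the subproblem with $x=x^{k+1}$ fixed. Every run of local minimizers is slack-minimal.

We write $G^k,H^k$ for the values of $G,H$ at $w^k$, and put

$$p^{k+1}:=(\mu^{k+1}-\bar\mu^k)/\rho_k.\tag{5}$$

For an equality component, $p_i^{k+1}=C_i(w^{k+1})$. For an inequality component, $p_i^{k+1}=\max\{C_i(w^{k+1}),-\bar\mu_i^k/\rho_k\}$, which equals $C_i(w^{k+1})$ whenever $\mu_i^{k+1}>0$. It follows that

$$\|p_o^k\|_\infty\le\beta^k\le\|p^k\|,\qquad p_i^k\le\beta^k\ \text{ for all } i.\tag{6}$$

**Lemma 3.1.** *If $\{\rho_k\}$ is bounded, then $p^k\to0$. In every run there are numbers $\eta_k\to0$ such that $p_i^k\ge-\eta_k$ for all inequality components.*

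*Proof.* If $\rho_k=\rho$ for large $k$, then $\sum_k\beta^k<\infty$. This settles the equality components. For an inequality component, (6) gives

$$0\le\bar\mu_i^{k+1}\le\mu_i^{k+1}\le\bar\mu_i^k+\rho\beta^{k+1}.$$

Hence $\bar\mu_i^k$ converges, $\mu_i^k$ has the same limit, and $p_i^k\to0$. If $\rho_k\to\infty$, use $p_i^{k+1}\ge-\bar\mu_i^k/\rho_k$. □

### 3.1. Stationarity for the EOCP

In a stationary run, differentiation in the slacks and in $x$ gives

$$\mu_y^k=\mu_o^k\circ H^k,\qquad \mu_z^k=\mu_o^k\circ G^k,\tag{7}$$

$$\nabla f(x^k)+g'(x^k)^\top\mu_g^k+h'(x^k)^\top\mu_h^k+a'(x^k)^\top\mu_y^k+b'(x^k)^\top\mu_z^k=0.\tag{8}$$

We work with the following condition and first prove two lemmas.

**(A)** The run is slack-minimal and $\bar\mu_o^0\ge0$.

**Lemma 3.2.** *Assume (A). For all large $k$ and every $t$, either $\mu_{o,t}^k=\mu_{y,t}^k=\mu_{z,t}^k=0$, or these three numbers and $G_t^k,H_t^k$ are all positive.*

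*Proof.* By (7), $(\mu_{o,t}^k)^2G_t^kH_t^k=\mu_{y,t}^k\mu_{z,t}^k\ge0$. Thus

$$\mu_{o,t}^k=\bar\mu_{o,t}^{k-1}+\rho_{k-1}G_t^kH_t^k$$

is either zero or at least $\bar\mu_{o,t}^{k-1}$. Projection onto an interval containing $\bar\mu_{o,t}^0\ge0$ preserves nonnegativity, so $\mu_o^k\ge0$ by induction.

If $\mu_{o,t}^k=0$, then (7) gives the first alternative. Let $m:=\mu_{o,t}^k>0$. Then $G_t^k,H_t^k\ge0$, and by symmetry it suffices to exclude $G_t^k=0$.

Suppose that $G_t^k=0$, and write $\rho=\rho_{k-1}$ and $H=H_t^k$. Then $\bar\mu_{o,t}^{k-1}=m$ and $\mu_{z,t}^k=0$. Replace $(y_t^k,z_t^k)$ by $(y_t^k-\alpha s,z_t^k-s)$, where $s>0$. The penalty term of $z_t$ remains zero. The penalty term of $y_t$ has derivative $mH$ at $y_t^k$, and its derivative is $\rho$-Lipschitz. Hence $L_\rho$ changes by at most

$$m\alpha s(H+s)+\frac\rho2\alpha^2s^2(H+s)^2-mH\alpha s+\frac\rho2\alpha^2s^2=s^2\Big(m\alpha+\frac\rho2\alpha^2\big((H+s)^2+1\big)\Big).$$

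For a fixed $\alpha<0$ close to zero, this is negative for all $s\in(0,1)$. This contradicts slack-minimality. □

**Lemma 3.3.** *Assume (A), and let $x^k\to x^*$ along a subsequence $\mathcal K$, where $x^*$ is feasible for (1).*

1. *For large $k\in\mathcal K$, the multipliers of all $g_i$ with $i\notin\mathcal I_g^*$ and of all inactive indices $t$ vanish.*
2. *If $t\in I_{0+}^*\cup I_{00}^*$, then $G_t^k\to0$ and $H_t^k\to b_t(x^*)$ along those $k\in\mathcal K$ with $\mu_{o,t}^k>0$.*

*Proof.* If $\mu_{g,i}^k>0$, then $g_i(x^k)\ge-\eta_k$ by Lemma 3.1. If $\mu_{o,t}^k>0$, then both slack multipliers are positive by Lemma 3.2, so $y_t^k,z_t^k\ge-\eta_k$. Therefore

$$0<G_t^k\le a_t(x^k)+\eta_k,\qquad 0<H_t^k\le b_t(x^k)+\eta_k .$$

This proves the first statement. In the second, it shows that $G_t^k\to0$ and that $H_t^k$ is bounded. Consequently

$$-\eta_k\le z_t^k\le\frac{\mu_{z,t}^k}{\rho_{k-1}}=\Big(\frac{\bar\mu_{o,t}^{k-1}}{\rho_{k-1}}+G_t^kH_t^k\Big)G_t^k\to0,$$

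and so $H_t^k\to b_t(x^*)$. □

We use the relaxed constant positive linear dependence condition (RCPLD) only through the following result of [2]. Let $x^*$ be a feasible point of a nonlinear program at which RCPLD holds. Suppose that the gradient of the Lagrangian tends to zero along points $x^k\to x^*$, with multipliers that are nonnegative for the inequalities active at $x^*$ and zero for the other inequalities. Then $x^*$ is a KKT point.

**Theorem 3.4.** *Assume (A), and let $x^k\to x^*$ along $\mathcal K$, where $x^*$ is feasible for (1).*

1. *If EOCP-MFCQ holds at $x^*$, then $x^*$ is W-stationary for (1).*
2. *If $\{\mu_o^k\}_{k\in\mathcal K}$ is bounded and NLP$(I_{0+}^*)$ satisfies RCPLD at $x^*$, then $x^*$ is S-stationary for (1).*

*Proof.* For $t\in I_{0+}^*$, Lemma 3.3 and (7) give $\mu_{z,t}^k=\delta_t^k\mu_{y,t}^k$ with $\delta_t^k\to0$ along $\mathcal K$. For large $k\in\mathcal K$, equation (8) therefore reads

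$$\begin{aligned}0={}&\nabla f+\sum_{i\in\mathcal I_g^*}\mu_{g,i}^k\nabla g_i+(h')^\top\mu_h^k+\sum_{t\in I_{0+}^*}\mu_{y,t}^k(\nabla a_t+\delta_t^k\nabla b_t)\\&+\sum_{t\in I_{00}^*}(\mu_{y,t}^k\nabla a_t+\mu_{z,t}^k\nabla b_t),\end{aligned}\tag{9}$$

with all derivatives taken at $x^k$. If the multipliers in (9) were unbounded, dividing by their norm and passing to a limit would contradict EOCP-MFCQ. So they have an accumulation point, and it satisfies (3).

Now let $\mu_o^k$ be bounded on $\mathcal K$. By Lemma 3.3 and (7), $\mu_{z,t}^k\to0$ for all $t$, and $\mu_{y,t}^k\to0$ for $t\in I_{00}^*$. By (8), the gradient of the Lagrangian of NLP$(I_{0+}^*)$ tends to zero, and the result of [2] applies. □

The theorem assumes neither boundedness nor asymptotic feasibility of the slacks. If the safeguard fixes $\bar\mu_o^k\equiv0$, it holds for every stationary run. Indeed, $\mu_{o,t}^k>0$ then implies $G_t^kH_t^k>0$ directly, which is all that slack-minimality was used for.

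### 3.2. Convergence under local minimization

Let $x^*$ be regular for $T$, and put $\mu^*:=(\lambda_g,\lambda_h,\lambda_a,0,\kappa)$. We assume that the safeguard is inactive near $\mu^*$:

**(B)** $\mathcal B$ contains every vector near $\mu^*$ whose inequality components are nonnegative.

In the variables $\hat w=(x,y_T,z_T)$, consider the equality constrained problem

$$\min f(x)\quad\text{s.t.}\quad \hat C(\hat w):=\big(g_{\mathcal I_g^*}(x),\,h(x),\,y_T,\,z_T,\,G_T\circ H_T\big)=p.\tag{10}$$

Vectors indexed by these constraints are identified with their extensions by zero.

For $p=0$, the point $(x^*,0,0)$ is a KKT point of (10) with multiplier $\mu^*$. The gradient of $G_tH_t$ there is $b_t(x^*)\nabla G_t$, so LICQ holds. On the tangent space, the Hessian of the Lagrangian agrees with that of (4), so the second-order sufficient condition holds too. By the implicit function theorem, (10) has a locally unique KKT pair $(\hat w(p),\mu(p))$, of class $C^2$ in $p$. Since $\nabla_p f(x(p))=-\mu(p)$, the matrix

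$$V:=-\mu'(0)$$

is the Hessian of the local optimal value of (10). In particular, it is symmetric.

**Theorem 3.5.** *Let $x^*$ be regular for $T$, and assume (B).*

1. *Suppose that $x^*$ is a regular solution and that some run satisfying (A) has $x^k\to x^*$. Then $V$ has an eigenvector $d$ with $d_o\ge0$. If $\rho_0>\|V\|$, it can be chosen so that its eigenvalue is nonnegative or $d_o=0$.*
2. *Suppose that $Vd=\nu d$ with $\nu>0$ and $d_o>0$. For every sufficiently large $\rho_0$ there is a run of local minimizers with $\rho_k\equiv\rho_0$ and $x^k\to x^*$ R-linearly. It starts near $\mu^*$, with zero multipliers for the constraints absent from (10). If $\nu$ is simple and exceeds the moduli of the other eigenvalues, such runs exist for an open set of initial multipliers of (10).*

The linearized recursion in the proof is classical [4]. The new ingredient is the sign restriction from Lemma 3.2. We exploit it by a Perron–Frobenius argument of the kind used for nonnegative recursions in [15].

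*Proof.* **Part 1.** Here $T=I_{0+}^*$ and $I_{00}^*=\emptyset$. By (9) and LICQ, $(\mu_g^k,\mu_h^k,\mu_y^k)\to(\lambda_g,\lambda_h,\lambda_a)$. By strict complementarity, the second alternative of Lemma 3.2 eventually holds for every $t\in T$. Lemma 3.3 and (7) then give $\hat w^k\to(x^*,0,0)$ and $\mu^k\to\mu^*$.

For large $k$, all inequality components occurring in (10) have positive multipliers, and the multipliers of constraints absent from (10) vanish. Also $\bar\mu^k=\mu^k$ by (B). Hence

$$p^k=\hat C(\hat w^k)\to0,\qquad \mu^k=\mu(p^k),\qquad p_o^k>0 .$$

Now (5) becomes $\rho_kp^{k+1}=\mu(p^{k+1})-\mu(p^k)$, and so

$$(\rho_kI+V)p^{k+1}=Vp^k+o(\|p^k\|+\|p^{k+1}\|).\tag{11}$$

Let $\tau:=\lim 1/\rho_k$ and $M:=I+\tau V$. Let $\Omega$ be the set of accumulation points of $p^k/\|p^k\|$. It is nonempty and lies in the closed convex cone $\mathcal W:=\{d:d_o\ge0\}$. Divide (11) by $\rho_k\|p^{k+1}\|+\|p^k\|$ and pass to subsequences. For each $d\in\Omega$ this gives $d'\in\Omega$ and $\alpha\in[0,1]$ with

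$$\alpha Md'=(1-\alpha)Vd .$$

If $\Omega$ meets $\ker V$ or $\ker M$, we have an eigenvector in $\mathcal W$. Otherwise $0<\alpha<1$, and $d=Md-\tau Vd$ lies in $R:=\operatorname{range}M$. Thus $\Omega\subset R$. On $R$, the operator $S:=M^{-1}V$ is well defined and symmetric. It maps each element of $\Omega$ to a positive multiple of an element of $\Omega$. Fixing $d\in\Omega$, we obtain $S^jd\in\mathcal W\setminus\{0\}$ for all $j$.

Let $r>0$ be the largest modulus of an eigenvalue of $S$ that occurs in the spectral decomposition of $d$. Let $d^+$ and $d^-$ be the components of $d$ for $r$ and $-r$. The limits of $r^{-j}S^jd$ along even and odd $j$ show that $d^+\pm d^-\in\mathcal W$. If $d^+\ne0$, it is an eigenvector of $S$ in $\mathcal W$. If $d^+=0$, then $d^-$ is an eigenvector with $d_o^-=0$.

The map $\nu\mapsto\nu/(1+\tau\nu)$ is injective, so eigenvectors of $S$ are eigenvectors of $V$. If $\rho_0>\|V\|$, then $M$ is positive definite and this map preserves the signs of the eigenvalues. This proves the last assertion of Part 1.

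**Part 2.** Normalize $\|d\|=1$. Stationarity of (10) in $z_t$ gives

$$\mu_{z,t}(p)=\mu_{o,t}(p)\,\frac{p_{o,t}}{H_t}=\Big(\frac{\lambda_{a,t}}{b_t(x^*)^2}+o(1)\Big)p_{o,t}.\tag{12}$$

Hence $\nu d_z=(Vd)_z<0$. Choose $\epsilon,c\in(0,1)$ such that $p_o>0$, $p_z<0$ and $\|p_o\|_\infty\ge c\|p\|$ on each of the open sets

$$\mathcal C_\delta:=\{sd+e:\ 0<s<\delta,\ e\perp d,\ \|e\|<\epsilon s\}.$$

Fix $\rho>\|V\|$ so large that the following two properties hold:

- $S:=(\rho I+V)^{-1}V$ satisfies $2\|S\|\le c\theta$;
- $f+\frac1{2\rho}\|\mu^*+\rho\hat C\|^2$ has a positive definite Hessian at $(x^*,0,0)$.

The map $p\mapsto\mu(p)-\rho p$ is a local diffeomorphism. So the equation $\mu(\Phi(p))-\rho\Phi(p)=\mu(p)$ defines a $C^2$ map $\Phi$ near $0$, with $\Phi(0)=0$ and $\Phi'(0)=S$.

We claim that, for small $\delta$, every orbit $p^{k+1}=\Phi(p^k)$, $k\ge1$, that stays in $\mathcal C_\delta$ yields a run as required. Put

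$$\hat w^k:=\hat w(p^k),\qquad \bar\mu^{k-1}:=\mu(p^k)-\rho p^k,$$

and for $t\notin T$ put $y_t^k:=\min\{a_t(x^k),0\}$ and $z_t^k:=\min\{b_t(x^k),0\}$.

By (12), strict complementarity and $p_z^k<0$, the inequality components occurring in (10) are positive in both $\mu(p^k)$ and $\bar\mu^{k-1}$. Near $w^k$, the subproblem objective is therefore $f+\frac1{2\rho}\|\bar\mu^{k-1}+\rho\hat C\|^2$ plus nonnegative terms that vanish at $w^k$. The first part has zero gradient and a positive definite Hessian at $\hat w^k$. Thus $w^k$ is a local minimizer, and $\mu^k=\mu(p^k)=\bar\mu^k$, in agreement with (B). Finally, (6) gives

$$\beta^{k+1}\le\|p^{k+1}\|\le2\|S\|\,\|p^k\|\le\theta\beta^k .$$

So the penalty parameter stays equal to $\rho$, and $p^k\to0$ linearly. This proves the claim.

We construct such an orbit by the Lyapunov–Perron method. Put $r:=\nu/(\rho+\nu)$ and $N(p):=\Phi(p)-Sp$. Choose $\gamma\in(r^2,r)$ different from the moduli of the eigenvalues of $S$. Consider sequences $e=(e^j)_{j\ge0}$ with the norm $\|e\|_\gamma:=\sup_j\gamma^{-j}\|e^j\|$. The operator $e\mapsto(e^{j+1}-Se^j)_j$ has a bounded right inverse $J$. On an eigenspace of $S$ with eigenvalue $\omega$, it is given by

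$$(J\zeta)^j=\sum_{i<j}\omega^{j-1-i}\zeta^i\quad\text{if }|\omega|<\gamma,\qquad (J\zeta)^j=-\sum_{i\ge j}\omega^{j-1-i}\zeta^i\quad\text{if }|\omega|>\gamma .$$

On the ball $\|e\|_\gamma\le s$, the map $e\mapsto J\big((N(sr^jd+e^j))_j\big)$ has values of norm $O(s^2)$ and Lipschitz constant $O(s)$. For small $s>0$ it has a fixed point $e$. Then

$$p^{j+1}:=sr^jd+e^j=sr^j\big(d+O(s)\big)$$

is an orbit in $\mathcal C_\delta$.

Finally, suppose that $\nu$ is simple and dominant. For large $\rho$, the norm $r'$ of $S$ on $d^\perp$ is less than $r$. The image of $sd+e\in\mathcal C_\delta$ has $d$-coordinate $rs+O(s^2)$, and its orthogonal part has norm at most $r'\epsilon s+O(s^2)$. So $\Phi(\mathcal C_\delta)\subset\mathcal C_\delta$ for small $\delta$. Every $p^1\in\mathcal C_\delta$ is then admissible, and the corresponding vectors $\bar\mu^0$ form an open set. □

At a regular solution we have $\kappa_t>0$ on $T$, so the runs of Part 2 satisfy (A). The two parts therefore combine as follows.

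**Corollary 1.** *Let $x^*$ be a regular solution, and assume (B). Suppose that $V$ is nonsingular and that no eigenvector $d$ of $V$ has a zero entry in $d_o$. For all sufficiently large $\rho_0$, a run satisfying (A) with $x^k\to x^*$ exists if and only if $V$ has an eigenvector with positive eigenvalue and $d_o>0$.*

**Remark 1.** Under (B), stationary runs converging to a regular solution always exist. Run the classical ALM on NLP$(T)$ near $x^*$ [4], and call its multipliers $\mu_g^k,\mu_h^k,\mu_y^k$. For $t\in T$, fix $\mu_{o,t}^k\equiv m_t$ slightly below $\kappa_t$, and set

$$\mu_{z,t}^k=0,\qquad y_t^k=a_t(x^k),\qquad z_t^k=b_t(x^k)-\mu_{y,t}^k/m_t<0 .$$

Treat the inactive indices as in the proof above. Then (7) and (8) hold, and we obtain a stationary run. Since $G_t^k=0$, the proof of Lemma 3.2 shows that every iterate is a saddle point of its subproblem.

### 3.3. Period two under global minimization

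Let $X\subseteq\mathbb R^n$ be a closed set on which $f$ has compact sublevel sets. One may take $X=\mathbb R^n$ if $f$ is coercive, or a small closed ball around a strict local minimizer. In the spirit of [5], Step 1 now returns a point with $x^{k+1}\in X$ and

$$L_{\rho_k}(w^{k+1},\bar\mu^k)\le\inf_{w\in X\times\mathbb R^{2l}}L_{\rho_k}(w,\bar\mu^k)+\varepsilon_k,\qquad \rho_k\varepsilon_k\to0.\tag{13}$$

Such points exist whenever $\varepsilon_k>0$.

**Theorem 3.6.** *Let $x^*\in\operatorname{int}X$ be the unique minimizer of $f$ among the feasible points of (1) in $X$. Suppose that $I_{00}^*=\emptyset$ and that NLP$(T)$, with $T=I_{0+}^*$, satisfies LICQ at $x^*$. Let $T_+:=\{t:\kappa_t>0\}$ be nonempty, and let $\kappa_t/2$ be interior to the safeguard interval of $\mu_{o,t}$ for each $t\in T_+$. Then every run satisfying (13) has the following properties.*

1. *We have $x^k\to x^*$, $(\mu_g^k,\mu_h^k,\mu_y^k,\mu_z^k)\to(\lambda_g,\lambda_h,\lambda_a,0)$, and $\mu_{o,t}^k\to0$ for $t\notin T_+$.*
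2. *For each $t\in T_+$, the pair $(\mu_{o,t}^k,z_t^k)$ tends to $(\kappa_t,0)$ along the indices $k$ of one parity, and to $(0,-\infty)$ along those of the other.*
3. *We have $\rho_k\to\infty$, and $\rho_k\beta^{k+1}$ eventually lies between two positive constants.*

The proof rests on a concave kink of the optimal value function. Expansion (15) is of Gauvin–Dubeau type [9]; we prove it directly because the slacks are unbounded. That such a kink rules out exact augmented duality, and with it bounded penalties, is a known principle [7, 16]. What is new is the description of the iterates.

*Proof.* Call $w$ *$p$-feasible* if $x\in X$, $C_i(w)\le p_i$ for inequality components, and $C_i(w)=p_i$ for equality components. Let $v(p)$ be the infimum of $f$ over these points. Put $f^*:=f(x^*)=v(0)$ and

$$\ell(p):=\lambda_g^\top p_g+\lambda_h^\top p_h+\lambda_a^\top p_y .$$

Let $F:=(g_{\mathcal I_g^*},h,a_T)$, and let $\lambda$ be the corresponding multiplier. By LICQ and the inverse function theorem, for $x$ near $x^*$ and small $u$ there is $\tilde x=x+O(\|u\|)$ with $F(\tilde x)=F(x)+u$. Since $\nabla(f+\lambda^\top F)(x^*)=0$, this point satisfies

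$$f(\tilde x)=f(x)-\lambda^\top u+o(\|u\|)\quad\text{as }(x,u)\to(x^*,0).$$

*Expansion of $v$.* Let $p^j\to0$, and let $w^j$ be $p^j$-feasible with $\limsup f(x^j)\le f^*$. We have

$$G^j\ge a(x^j)-p_y^j,\qquad H^j\ge b(x^j)-p_z^j,\qquad G^j\circ H^j\to0 .$$

So the accumulation points of $\{x^j\}$ are feasible for (1). By compactness and uniqueness, $x^j\to x^*$. For $t\in T$ it follows that $\liminf H_t^j\ge b_t(x^*)$ and $a_t(x^j)\le p_{y,t}^j+p_{o,t}^j/H_t^j$.

Apply the correction above at $x^j$, with

$$u=-\big((p_{g,i}^j)_{i\in\mathcal I_g^*},\ p_h^j,\ (p_{y,t}^j+p_{o,t}^j/H_t^j)_{t\in T}\big).$$

The corrected point is feasible for (1) and lies in $X$. Hence

$$f(x^j)\ge f^*-\ell(p^j)-\sum_{t\in T}\lambda_{a,t}\frac{p_{o,t}^j}{H_t^j}+o(\|p^j\|).\tag{14}$$

For the opposite bound, fix $\delta>0$ and let $p\ne0$ be small. Choose $x=x^*+O(\|p\|)$ with $g_i(x)=p_{g,i}$ on $\mathcal I_g^*$, $h(x)=p_h$, and

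$$a_t(x)=p_{y,t}+(p_{o,t})_+/b_t(x^*)-\delta\|p\|\qquad(t\in T).$$

If $t\in T$ and $p_{o,t}>0$, take $z_t=p_{z,t}$ and $G_t=p_{o,t}/H_t$. Then $y_t\le p_{y,t}$ for small $p$. For every other $t$, one of $a_t(x)-p_{y,t}$ and $b_t(x)-p_{z,t}$ is negative, say the first. Then take $H_t$ large and positive, and $G_t=p_{o,t}/H_t$.

This gives a $p$-feasible point of value at most $f^*-\ell(p)-\sum_t\kappa_t(p_{o,t})_++O(\delta)\|p\|+o(\|p\|)$. Since $\delta$ is arbitrary, this bound and (14) yield

$$v(p)=f^*-\ell(p)-\sum_t\kappa_t(p_{o,t})_++o(\|p\|).\tag{15}$$

*The penalty parameters.* For fixed $w$ with $x\in X$, the number $L_\rho(w,\bar\mu)-\|\bar\mu\|^2/(2\rho)$ is the minimum of $f(x)+\bar\mu^\top p+\frac\rho2\|p\|^2$ over all $p$ for which $w$ is $p$-feasible. The minimum is attained at the vector given by (5). Thus $v(p^{k+1})\le f(x^{k+1})$, and (13) gives, for all $p$,

$$f(x^{k+1})+(\bar\mu^k)^\top p^{k+1}+\frac{\rho_k}2\|p^{k+1}\|^2\le v(p)+(\bar\mu^k)^\top p+\frac{\rho_k}2\|p\|^2+\varepsilon_k.\tag{16}$$

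Suppose that $\rho_k=\rho$ for large $k$. Then $p^k\to0$ by Lemma 3.1, and $v(p^k)\to f^*$ by (15). For an accumulation point $\bar\mu$ of $\{\bar\mu^k\}$ we obtain $f^*\le v(p)+\bar\mu^\top p+\frac\rho2\|p\|^2$ for all $p$. Varying only $p_{o,t}$, with $t\in T_+$, and using (15), we get both $\bar\mu_{o,t}\ge\kappa_t$ and $\bar\mu_{o,t}\le0$. This is impossible, so $\rho_k\to\infty$.

Since $f$ is bounded below on $X$, inequality (16) with $p=0$ now gives $p^k\to0$ and $\limsup f(x^k)\le f^*$. Hence $x^k\to x^*$.

*The multipliers.* Put $q^k:=\rho_kp^{k+1}=\mu^{k+1}-\bar\mu^k$ and

$$\psi_k(q):=\tfrac12\|q\|^2+(\bar\mu^k)^\top q-\ell(q)-\sum_t\kappa_t(q_{o,t})_+ .$$

Take $p=q/\rho_k$ in (16), multiply by $\rho_k$ and use (15). This gives $\psi_k(q^k)\le\psi_k(q)+o(1+\|q^k\|)$, uniformly for bounded $q$. The choice $q=0$ shows that $\{q^k\}$ is bounded. The minimizers of $\psi_k$ are uniformly bounded, so

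$$\psi_k(q^k)-\min\psi_k\to0 .$$

The function $\psi_k$ is separable. Consider any component $i$ other than $(o,t)$ with $t\in T_+$, and let $\xi$ be the coefficient of $q_i$ in $\ell$. Its contribution to the difference above is $\frac12(\mu_i^{k+1}-\xi)^2$. This completes the proof of Part 1.

Now let $t\in T_+$. The corresponding summand of $\psi_k(q^k)$ is

$$\min_{\xi\in\{0,\kappa_t\}}\tfrac12\big[(\mu_{o,t}^{k+1}-\xi)^2-(\bar\mu_{o,t}^k-\xi)^2\big].$$

If $\xi_k$ attains this minimum, then

$$\mu_{o,t}^{k+1}-\xi_k\to0,\qquad \max_{\xi\in\{0,\kappa_t\}}(\bar\mu_{o,t}^k-\xi)^2-(\bar\mu_{o,t}^k-\xi_k)^2\to0.\tag{17}$$

Asymptotically, the update thus selects the endpoint of $[0,\kappa_t]$ that is *farthest* from the current estimate.

By the first limit in (17) and the assumption on the safeguard, $\bar\mu_{o,t}^{k+1}$ eventually lies on the same side of $\kappa_t/2$ as $\xi_k$, at a distance bounded away from zero. The second limit then forces $\xi_{k+1}\ne\xi_k$ for large $k$. In particular, $q_{o,t}^k\ge\kappa_t/2$ when $\xi_k=\kappa_t$, and $q_{o,t}^k\le-\kappa_t/2$ when $\xi_k=0$. Together with (6), this proves Part 3.

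*The slacks.* Taking $p=p^{k+1}$ in (16) gives $f(x^{k+1})\le v(p^{k+1})+\varepsilon_k$. By (14) and (15),

$$\sum_{t\in T_+}\lambda_{a,t}\Big(\frac{(q_{o,t}^k)_+}{b_t(x^*)}-\frac{q_{o,t}^k}{H_t^{k+1}}\Big)\le o(1).$$

Each summand has nonnegative lower limit, so each tends to zero. Hence $H_t^{k+1}\to b_t(x^*)$ along the indices with $\xi_k=\kappa_t$, and $H_t^{k+1}\to\infty$ along those with $\xi_k=0$. Since $z_t=b_t(x)-H_t$, Part 2 follows. □

## 4. Examples

All computations in this section are exact. The safeguard intervals are those used in [10], namely $[0,10^5]$ for inequality components and $[-10^5,10^5]$ for equality components.

### 4.1. Spurious limits

**Example 4.1.** Consider the following variant of [13, Example 7.1]:

$$\min\ \tfrac12(x_1-1)^2+\tfrac12(x_2+1)^2\quad\text{s.t.}\quad x_1\le0\ \vee\ x_2\le0 .$$

The point $x^*=(0,-1)$ is interior to the feasible set, and $\nabla f(x^*)\ne0$. So it is not W-stationary, while EOCP-MFCQ holds trivially. We show that neither half of (A) can be omitted.

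First take $w=(0,-1,0,-2)$ and $(\bar\mu_y^0,\bar\mu_z^0,\bar\mu_o^0)=(1,0,1)$. This is a KKT pair of (2), so the constant sequence is a stationary run with $\bar\mu_o^0\ge0$. The point $w$ is a local minimizer of (2), and it satisfies the MPSC-LICQ of [10]. This contradicts [10, Lemma 3.6 and Corollary 1].

Next, $x^*$ is regular for $T=\{1\}$, with $\lambda_a=1$ and $\kappa=-1$. The KKT system of (10) is

$$\mu_y=1-x_1=\mu_oH,\qquad \mu_z=-1-x_2=\mu_oG,\qquad (y,z,GH)=(p_y,p_z,p_o).$$

To first order, $\mu_y=1-p_y+p_o$, $\mu_z=p_o$ and $\mu_o=-1+p_y+p_z$. Hence

$$V=\begin{pmatrix}1&0&-1\\0&0&-1\\-1&-1&0\end{pmatrix}.$$

Its characteristic polynomial $\nu^3-\nu^2-2\nu+1$ has one root in each of $(-\frac32,-1)$, $(0,1)$ and $(\frac32,2)$. The largest root $\nu$ has the eigenvector $(-\frac1{\nu-1},-\frac1\nu,1)$, so Part 2 of Theorem 3.5 applies. For large $\rho_0$ and an open set of initial multipliers with $\bar\mu_o^0<0$, there is a run of local minimizers whose $x$-part converges linearly to $x^*$ with constant penalty parameter.

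### 4.2. A solution that local minimization cannot reach

**Example 4.2.** Let $Q$ be symmetric with distinct eigenvalues greater than $2\sqrt n$, and let $\mathbf 1$ be the all-ones vector. Consider

$$\min\ \tfrac12x^\top Qx-\mathbf 1^\top x\quad\text{s.t.}\quad x_t\le0\ \vee\ 1-x_t\le0,\quad t=1,\dots,n .$$

If $f(x)\le0$, then $\|x\|<1$. If $x$ is also feasible, then $x\le0$, and so $x=0$. Thus $x^*=0$ is the unique global minimizer. It is a regular solution with $\lambda_a=\kappa=\mathbf 1$.

The constraints of (10) give $x=p_y+p_o+p_o\circ(p_y+p_z+p_o)+O(\|p\|^3)$. Substitution into $f$ yields

$$V=\begin{pmatrix}Q&0&Q-I\\0&0&-I\\Q-I&-I&Q-2I\end{pmatrix}.$$

We claim that $d_o$ is an eigenvector of $Q$ whenever $d$ is an eigenvector of $V$. Let $Vd=\nu d$ with $d\ne0$. If $\nu=0$, the block rows give $d_o=0$, $d_y=0$ and $d_z=0$ in turn. Hence $\nu\neq0$ and $d_z=-d_o/\nu$. Subtracting the first block row from the third gives

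$$(\nu-1)d_y=(\nu+1-1/\nu)\,d_o .$$

If $\nu=1$, then $d_o=0$ and $Qd_y=d_y$, so again $d=0$. Therefore $d_y=\alpha d_o$ for some scalar $\alpha$, and $d_o\ne0$. The first block row reads $(1+\alpha)Qd_o=(1+\nu\alpha)d_o$. Here $\alpha\ne-1$ because $\nu\ne1$, which proves the claim.

For $n=3$, take

$$Q=\begin{pmatrix}21&6&0\\6&18&-6\\0&-6&15\end{pmatrix}.$$

Its eigenvalues are $9,18,27$, with eigenvectors $(-1,2,2)$, $(2,-1,2)$, $(2,2,-1)$. Each of these has entries of both signs. By Theorem 3.5, no run of local minimizers with $\bar\mu_o^0\ge0$ has $x^k\to x^*$, whatever $\rho_0$, $\theta$ and $\sigma$ are. Any stationary run with $\bar\mu_o^0\ge0$ and $x^k\to x^*$ must return infinitely many saddle points.

For general $n$, let the eigenvectors of $Q$ be the columns of a Haar-distributed orthogonal matrix. Each column has entries of a single sign with probability $2^{1-n}$. So the same conclusion holds with probability at least $1-n2^{1-n}$.

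### 4.3. Oscillation on a test problem

**Example 4.3.** The following problem from [12] is Example 4.1 of [10], with the alternatives interchanged:

$$\begin{array}{ll}\min&(x_1-8)^2+(x_2+3)^2\\ \text{s.t.}& x_1-2\le0\ \vee\ x_1-2x_2+4\le0,\\ &(x_1-3)^2+(x_2-1)^2-10\le0\ \vee\ x_1^2-4x_2\le0 .\end{array}$$

At its unique global minimizer $x^*=(2,-2)$, the active gradients are $(1,0)$ and $(-2,-6)$. Moreover,

$$b(x^*)=(10,12),\qquad \lambda_a=\big(\tfrac{38}3,\tfrac13\big),\qquad \kappa=\big(\tfrac{19}{15},\tfrac1{36}\big).$$

Theorem 3.6 applies with $X=\mathbb R^2$. In every run satisfying (13), $x^k\to(2,-2)$ and $\rho_k\to\infty$. The first switching multiplier alternates asymptotically between $0$ and $19/15$, and the second between $0$ and $1/36$.

This does not conflict with the computations in [10], which use a local solver with fixed tolerances. Our theorems concern exact stationary points and minimization to accuracy $o(1/\rho_k)$, and we make no claim about less accurate solves.

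## REFERENCES

[1] R. Andreani, E. G. Birgin, J. M. Martínez and M. L. Schuverdt, On augmented Lagrangian methods with general lower-level constraints, *SIAM J. Optim.* **18** (2007), 1286–1309.

[2] R. Andreani, G. Haeser, M. L. Schuverdt and P. J. S. Silva, A relaxed constant positive linear dependence constraint qualification and applications, *Math. Program.* **135** (2012), 255–273.

[3] R. Andreani, L. D. Secchin and P. J. S. Silva, Convergence properties of a second order augmented Lagrangian method for mathematical programs with complementarity constraints, *SIAM J. Optim.* **28** (2018), 2574–2600.

[4] D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, 1982.

[5] E. G. Birgin, C. A. Floudas and J. M. Martínez, Global minimization using an augmented Lagrangian method with variable lower-level constraints, *Math. Program.* **125** (2010), 139–162.

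[6] A. De Marchi, X. Jia, C. Kanzow and P. Mehlitz, Constrained composite optimization and augmented Lagrangian methods, *Math. Program.* **201** (2023), 863–896.

[7] M. V. Dolgopolik, Convergence analysis of primal-dual augmented Lagrangian methods and duality theory, arXiv:2409.13974.

[8] D. Fernández and M. V. Solodov, Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition, *SIAM J. Optim.* **22** (2012), 384–407.

[9] J. Gauvin and F. Dubeau, Differential properties of the marginal function in mathematical programming, *Math. Programming Stud.* **19** (1982), 101–119.

[10] L. Guo, G.-X. Li and X. Yang, Global convergence of augmented Lagrangian method applied to mathematical program with switching constraints, manuscript submitted to AIMS' Journals.

[11] A. F. Izmailov, M. V. Solodov and E. I. Uskov, Global convergence of augmented Lagrangian methods applied to optimization problems with degenerate constraints, including problems with complementarity constraints, *SIAM J. Optim.* **22** (2012), 1579–1606.

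[12] C. Kanzow, P. Mehlitz and D. Steck, Relaxation schemes for mathematical programs with switching constraints, *Optim. Methods Softw.*, DOI: 10.1080/10556788.2019.1663425.

[13] P. Mehlitz, Stationarity conditions and constraint qualifications for mathematical programs with switching constraints, *Math. Program.* **181** (2020), 149–186.

[14] P. Mehlitz, A comparison of first-order methods for the numerical solution of or-constrained optimization problems, arXiv:1905.01893.

[15] M. Pituk, Nonnegative iterations with asymptotically constant coefficients, *Linear Algebra Appl.* **431** (2009), 1815–1824.

[16] R. T. Rockafellar, Augmented Lagrange multiplier functions and duality in nonconvex programming, *SIAM J. Control* **12** (1974), 268–285.
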